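# Near-Optimal Likelihood Estimation in High-Dimensional Diffusion Models from a Single Noising Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihoods of diffusion models are usually computed by estimating a Jacobian trace at every solver step. With $N$ network calls in total, Hutchinson's estimator has error of order $N^{-1/2}$. Hutch++ converges faster on a single matrix, but it needs many Jacobian products at each step. We show that the Hutch++ rate can be attained for the whole log-likelihood with no Jacobian products. Our estimator calls the denoiser once at each of $N$ points on one noising path and learns the Jacobian from the increments. The data may have any distribution on $\mathbb R^D$ with a finite second moment. At a point drawn from its Gaussian smoothing, we recover the smoothed log-density to error $\widetilde O(k/N+\varepsilon_{\rm sc})$ with probability $0.9$, provided this bound is at most one. Here $k=O(D)$ is an intrinsic dimension and $\varepsilon_{\rm sc}$ is the $L^2$ score error. The same construction gives a Gaussian reverse chain with path-space KL divergence $\widetilde O(k^2/N^2+\varepsilon_{\rm sc}^2)$. When $k\le N\le D/21$, every adaptive algorithm that makes $N$ exact score or Jacobian-vector queries has worst-case error $\Omega(k/N)$. The rate is therefore optimal in that range up to logarithmic factors.

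## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) and Schrödinger bridge models (Chen et al., 2022) learn a vector field and do not represent a density directly. Their log-likelihood is an integral of the trace of a Jacobian along a trajectory. In dimension $D$, an exact trace costs $D$ Jacobian-vector products per step. The usual substitute is the estimator of Hutchinson (1989), as in FFJORD (Grathwohl et al., 2019), and its variance decays only like the reciprocal of the number of products.

Liu et al. (2025) proposed to exploit the low intrinsic dimension of data by using Hutch++ (Meyer et al., 2021) and sharing its QR factorization between nearby steps. With $m$ products at *every* step, their variance bound has a term of order $m^{-2}$ and a term of order $m^{-1}$ caused by the outdated basis. The bound assumes a smoothly varying positive semidefinite Jacobian. It does not account for time discretization or score error.

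This leaves open how accurate a likelihood can be for a given *total* number $N$ of network calls. On data of intrinsic dimension $k$, one Hutchinson probe per step leaves an error of order $\sqrt{k/N}$. Hutch++ would reach $k/N$ if it could spend the entire budget on one matrix. Along a trajectory, however, the Jacobian keeps changing, and for multimodal data it changes abruptly. Moreover, training controls the error of the score and not the error of its Jacobian.

We show that the rate $k/N$ is attainable despite these obstacles, up to logarithmic factors. An increment of the noising path is a Gaussian probe, and the corresponding increment of the denoiser is approximately the Jacobian applied to that probe. The path therefore supplies one noisy matrix-vector product per step at no extra cost. We prove that this is enough to track the Jacobian. The paper makes four contributions:

- We give an online algorithm that tracks a moving symmetric matrix from one noisy Gaussian product per step. Its total squared Frobenius error is controlled by the size and quadratic variation of the matrix in nuclear norm (Theorem 5.4).
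- We prove that this quadratic variation is $\widetilde O(k^2)$ for the Jacobian of the true denoiser, with no smoothness assumption on the data (Proposition 5.6).
- We obtain path-space KL divergence $\widetilde O(k^2/N^2+\varepsilon_{\rm sc}^2)$. Thus $\widetilde O(k/\varepsilon)$ evaluations give the log-likelihood of a random smoothed data point to error $\varepsilon\le1$, provided the score error is smaller than $\varepsilon$ by a polylogarithmic factor (Theorem 5.7). The result extends to Brownian Schrödinger bridges (Corollary 5.8).
- We prove that every algorithm has error $\Omega(k/N)$ when $k\le N\le D/21$. We also prove that the KL rate is optimal, up to logarithms, among all Gaussian chains on our grid once $k\lesssim D$ and $N$ exceeds $k$ by a logarithmic factor. This includes chains that know the exact Jacobian (Theorems 5.9 and 5.10).

## 2 Related Works

**Trace Estimation.** Hutch++ computes the trace of a low-rank approximation and applies Hutchinson's estimator to the remainder. Our basic fitting step is the single-pass approximation of Clarkson and Woodruff (2009) and Tropp et al. (2017). Dynamic trace estimation (Dharangutte and Musco, 2021; Woodruff et al., 2022; Gokhale et al., 2026) treats slowly changing matrices, and Woodruff et al. organize the computation in a binary tree, as we do. These methods need exact products and apply the same probe to two different matrices. A noising path offers neither. Jagwani et al. (2026) take a different approach and learn an amortized approximation of the divergence.

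**Likelihoods from Scores.** Li and Yan (2024b) express the log-density as an integral of denoising errors. Chewi et al. (2025) use such a formula to reduce density estimation to polynomially many score evaluations. Itô estimators (Skreta et al., 2025; Karczewski et al., 2025) track the density along one stochastic path without a divergence. Our estimator adds a control variate to an estimator of this kind, which improves its rate from $\sqrt{k/N}$ to $k/N$.

**Reverse Covariances.** Standard diffusion samplers have path-space KL divergence $\widetilde O(D/N)$ (Benton et al., 2024). The closest result to ours is that of Akhtar et al. (2026). For data of radius $\rho$ and final noise level $\sigma$, they prove an $O((\rho/\sigma)^6/N^2)$ bound for the chain with the exact reverse mean and covariance. Their sampler uses Jacobian-vector products and does not return a likelihood. For such data and $\rho\ge\sigma$, our bound is $\widetilde O((\rho/\sigma)^4/N^2+\varepsilon_{\rm sc}^2)$ and needs only an $L^2$-accurate denoiser.

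The idea of reading covariance information from the trajectory is due to Rissanen et al. (2025), who use BFGS-type updates for guidance without a convergence rate. If only the final sample matters, Chen et al. (2026) obtain polylogarithmic dependence on the accuracy by rejection sampling. Their method does not evaluate a density.

## 3 Preliminaries

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $M^\dagger$ for the pseudoinverse. We also set $\mathrm{sym}(M)=(M+M^\top)/2$ and $\mathbb E_2[U]=(\mathbb EU^2)^{1/2}$. The letters $c,C$ denote positive absolute constants. The number $L$ is the smallest power of two that is at least $\max\{32,\log_2(DN)\}$. The notation $\widetilde O$ hides powers of $L$ and of the log signal-to-noise range $T$ defined below.

### 3.1 Diffusion Models

Let $X\in\mathbb R^D$ satisfy $\mathbb E|X|^2<\infty$, and let $\xi$ be an optional conditioning variable. All densities are conditional on $\xi$, and KL divergences are averaged over it. For a fixed $\sigma>0$, our target is the density $p$ of $X+\mathcal N(0,\sigma^2I)$.

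We index the diffusion by the signal-to-noise ratio $\lambda$. With an independent Brownian motion $B$, put
$$Y(\lambda)=\lambda X+B(\lambda).$$
Then $Y(\lambda)/\lambda$ is the data point with noise of variance $1/\lambda$. Let $\mathcal F_\lambda$ be generated by $\xi$ and by $Y$ up to time $\lambda$. Define
$$m(\lambda)=\mathbb E[X\mid\mathcal F_\lambda],\qquad \Sigma(\lambda)=\mathrm{Cov}(X\mid\mathcal F_\lambda),\qquad A(\lambda)=\lambda\Sigma(\lambda).$$
These depend only on $(\xi,Y(\lambda))$. The vector $m$ is the denoiser, and $A$ is its Jacobian with respect to the noisy point.

We use the standard identities of stochastic localization (Eldan, 2013; Benton et al., 2024). The process $W(\lambda)=Y(\lambda)-\int_0^\lambda m$ is an $\mathcal F$-Brownian motion. Let $\mu$ be the law of $X$ given $\xi$, and let $\Phi(\lambda)=\log\int e^{\langle Y(\lambda),z\rangle-\lambda|z|^2/2}\mu(dz)$. Itô's formula gives
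$$d\Phi=\langle m,dY\rangle-\tfrac12|m|^2d\lambda,\qquad dm=\Sigma\,(dY-m\,d\lambda)=\Sigma\,dW. \tag{1}$$

Fix $1\le T\le N$ and take the geometric grid
$$h=e^{T/N}-1,\qquad \lambda_j=\sigma^{-2}e^{-T}(1+h)^j,\qquad \Delta_j=\lambda_{j+1}-\lambda_j=h\lambda_j. \tag{2}$$
Thus $\lambda_N=\sigma^{-2}$ and $T/N\le h\le2T/N$. A subscript $j$ denotes the value at $\lambda_j$. We write $P$ for the law of $(Y_0,\dots,Y_N)$.

### 3.2 Intrinsic Dimension and Score Error

We measure dimension by
$$k=\max\Big\{1,\ \sup_{0<\lambda\le\sigma^{-2}}\lambda\,\big(\mathbb E|X-m(\lambda)|^4\big)^{1/2}\Big\}.$$
This is a fourth-moment, finite-resolution version of the MMSE dimension of Wu and Verdú (2011). By Lemma 5.1, it is at most a constant times the covering dimension used by Li and Yan (2024a) and Chen et al. (2026).

The network returns $\hat m_j$, which may be any measurable function of $(\xi,Y_j)$. Its error is
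$$\varepsilon_{\rm sc}^2=\sum_{j<N}\Delta_j\,\mathbb E|\hat m_j-m_j|^2 .$$
By Tweedie's formula, this is the usual time-weighted $L^2$ score error. The network need not be differentiable or a gradient field.

### 3.3 Schrödinger Bridge Models

A Schrödinger bridge with standard Brownian reference is a Markov process $(X_t)_{t\in[0,1]}$ that is a Brownian bridge conditionally on $(X_0,X_1)$ (Léonard, 2014). Its forward drift is $(\mathbb E[X_1|X_t]-X_t)/(1-t)$ and its backward drift is $(\mathbb E[X_0|X_t]-X_t)/t$. Each drift therefore determines a denoiser. We write $p_t$ for the density of $X_t$ when $0<t<1$.

## 4 Likelihood Estimation from a Single Noising Path

### 4.1 Variance Reduced Path Likelihood

Define probes and responses by
$$v_j=\frac{Y_{j+1}-Y_j}{\sqrt{\Delta_j}},\qquad y_j=\frac{\lambda_j(\hat m_{j+1}-\hat m_j)}{\sqrt{\Delta_j}}. \tag{3}$$
Under $P$ we have $v_j=g_j+\sqrt{\Delta_j}X$, where the $g_j$ are independent standard Gaussian vectors. Equation (1) suggests that $y_j\approx A_jg_j$.

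Section 4.2 computes a symmetric estimate $\hat A_j$ from $(v_i,y_i)_{i<j}$. Let $K_j$ be the matrix $h\hat A_j$ with its eigenvalues clipped to $[0,1]$. Our reverse chain $\hat P$ is
$$Y_0\sim\mathcal N(0,\lambda_0I),\qquad Y_{j+1}\mid Y_0,\dots,Y_j\ \sim\ \mathcal N\big(Y_j+\Delta_j\hat m_j,\ \Delta_j(I+K_j)\big). \tag{4}$$

To estimate $\log p(x)$, set $Y_N=\lambda_Nx$. Draw $Y_0,\dots,Y_{N-1}$ from the Brownian bridge that joins $0$ at time $0$ to $Y_N$ at time $\lambda_N$. This is ordinary forward noising of $x$. Evaluate $\hat m_0,\dots,\hat m_{N-1}$, which can be done in one parallel batch. With $\bar v_j=v_j-\sqrt{\Delta_j}\hat m_j$, return
$$\widehat{\mathcal L}=\log\phi_\sigma(x)+\frac12\sum_{j<N}\Big(|v_j|^2-\bar v_j^\top(I+K_j)^{-1}\bar v_j-\log\det(I+K_j)\Big), \tag{5}$$
where $\phi_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$.

Relative to Brownian motion on the grid, $P$ has density $e^{\Phi(\lambda_N)}=p(x)/\phi_\sigma(x)$, and $\hat P$ has density $e^{\widehat{\mathcal L}}/\phi_\sigma(x)$. Hence
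$$\log p(x)-\widehat{\mathcal L}=\log\frac{dP}{d\hat P}(Y_0,\dots,Y_N). \tag{6}$$
If $x\sim p$, the sampled path has law $P$. For every fixed $x$, the variable $e^{\widehat{\mathcal L}}$ is an unbiased estimate of the density of $Y_N/\lambda_N$ under $\hat P$. The mean of $\widehat{\mathcal L}$ is therefore an evidence lower bound for that model.

Setting $K_j=0$ gives an Itô estimator. Suppose that $X\sim\mathcal N(0,\sigma^2\Pi)$ for a nonzero orthogonal projector $\Pi$, and that the denoiser is exact. The Itô estimator's error then has variance $\frac12h^2\sum_j\|A_j\|_F^2\asymp kT/N$. The matrices $K_j$ serve to replace $A_j$ in this sum by $A_j-\hat A_j$.

### 4.2 Amortized Sketching

The tracker receives pairs $(v_j,y_j)$ with $v_j=g_j+c_jX$. The scalars $c_j$ are known and deterministic, and the vector $X$ is unknown. In (3), $c_j=\sqrt{\Delta_j}$.

A *block of level* $\ell\ge0$ is a set $J=\{iw,\dots,(i+1)w-1\}\subseteq\{0,\dots,N-1\}$ of length $w=w_\ell=2^{\ell+7}L^2$. We write $\underline J=iw$ for its first index. If $i\ge2$, its *parent* $J'$ is the block of level $\ell+1$ with index $\lfloor i/2\rfloor-1$. A parent ends before its child begins, and it has at most two children.

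When a block $J$ has been observed, we compute a matrix $M_J$ in three steps. If $J$ has no parent, we take $M_{J'}=0$.

1. Put $a=w/L$ and $b=w-a-2$. Fix $H_1\in\mathbb R^{w\times a}$ and $H_2\in\mathbb R^{w\times b}$ with orthonormal columns that are orthogonal to $(c_j)_{j\in J}$. The columns of $H_1$ are supported on the first $a+1$ coordinates, and those of $H_2$ on the last $b+1$.
2. Let $\mathbf v_J,\mathbf y_J\in\mathbb R^{D\times w}$ collect the probes and responses. For $i=1,2$, form $G_i=\mathbf v_JH_i$ and $S_i=\mathbf y_JH_i-M_{J'}G_i$.
3. Let $Q$ be an orthonormal basis of the range of $S_1$, and set
$$M_J=M_{J'}+\mathrm{sym}\big(S_2(Q^\top G_2)^\dagger Q^\top\big). \tag{7}$$

The estimate $\hat A_j$ is $M_J$ for the last level-$0$ block $J\subseteq\{0,\dots,j-1\}$. It is zero if there is no such block. Step 1 cancels $X$, so $G_1$ and $G_2$ are exactly standard Gaussian. The algorithm does not need to know $k$ or $\varepsilon_{\rm sc}$.

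Long blocks learn many directions from old data, and short blocks correct a few directions from recent data. Inside a long block the Jacobian may move a great deal. The analysis shows that this movement corrupts the sketch by a matrix of nearly low rank. The resulting error in (7) is also of nearly low rank, so the next, shorter block can remove it.

## 5 Theoretical Analysis

All proofs are in the supplementary materials.

### 5.1 Preliminaries

**Lemma 5.1.** *We always have $k\le7D$. If the support of $X$ is covered by $n$ balls of radius $\rho$, then $k\le C(1+\log n+\rho^2/\sigma^2)$.*

We use three published facts.

**Lemma 5.2.** *Let $G\in\mathbb R^{D\times n}$ be standard Gaussian, and let $U\in\mathbb R^{D\times q}$ be fixed with orthonormal columns.*

*(i) (Halko et al., 2011, Propositions 10.1 and 10.2.) If $n\ge q+2$ and $M$ is a fixed matrix with $MU=0$, then*
$$\mathbb E\|M(I-G(U^\top G)^\dagger U^\top)\|_F^2=\Big(1+\frac q{n-q-1}\Big)\|M\|_F^2 .$$

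*(ii) (Davidson and Szarek, 2001, Theorem II.13.) If $n\ge16q$, then $\|(U^\top G)^\dagger\|_{\rm op}\le2/\sqrt n$ with probability at least $1-e^{-n/32}$.*

*(iii) (Ball et al., 1994.) For $1<p\le2$, the Schatten $p$-norm satisfies*
$$\tfrac12\|M+M'\|_p^2+\tfrac12\|M-M'\|_p^2\ge\|M\|_p^2+(p-1)\|M'\|_p^2 .$$

Let $\tau_r(M)$ be the Frobenius distance from $M$ to the matrices of rank at most $r$. In particular, $\tau_0(M)=\|M\|_F$. We use the elementary bounds
$$\tau_{r+s}(M+M')\le\tau_r(M)+\tau_s(M'),\qquad \tau_r(M)\le\|M\|_*/\sqrt r\quad(r\ge1). \tag{8}$$

### 5.2 Error Analysis for Amortized Sketching

The first lemma shows that one fit tolerates low-rank corruption of any size.

**Lemma 5.3.** *Let $r\ge1$ and $s\ge0$ be integers, and put $a=Lr$ and $b=(L-1)a-2$. Let $E$ be a fixed symmetric matrix. Let $S_i=EG_i+Z_i$, where $G_1\in\mathbb R^{D\times a}$ and $G_2\in\mathbb R^{D\times b}$ are standard Gaussian. The $Z_i$ are arbitrary random matrices, subject only to $G_2$ being independent of $(G_1,Z_1)$.*

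*Put $\hat E=\mathrm{sym}(S_2(Q^\top G_2)^\dagger Q^\top)$, where $Q$ is an orthonormal basis of the range of $S_1$. There is an event $\mathcal G$, determined by $E,G_1,S_1,G_2$ and of probability at least $1-2e^{-a/32}$, such that*
$$\mathbb E_2\big[1_{\mathcal G}\,\tau_{4s}(E-\hat E)\big]\le\Big(1+\frac2L\Big)\tau_r(E)+\frac3{\sqrt a}\max_{i=1,2}\mathbb E_2[\tau_s(Z_i)].$$

The leading factor is close to one, so the lemma can be applied at every level without the errors compounding.

**Theorem 5.4 (Tracking).** *Let $(\mathcal H_j)$ be a filtration. For $0\le j<N$, let $A_j$ be symmetric and $\mathcal H_j$-measurable, and let $g_j\sim\mathcal N(0,I)$ be independent of $\mathcal H_j$. Let $y_j=A_jg_j+z_j$, where $g_j$ and $z_j$ are $\mathcal H_{j+1}$-measurable. Suppose that*
$$\max_j\mathbb E\|A_j\|_*^2\le V^2,\qquad \sum_i\mathbb E\|A_{\beta_i}-A_{\alpha_i}\|_*^2\le V^2,\qquad \sum_j\mathbb E|z_j|^2\le\zeta^2 \tag{9}$$
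*for all deterministic indices $\alpha_1\le\beta_1\le\alpha_2\le\beta_2\le\cdots$. Then there are events $\mathcal G_j\in\mathcal H_j$ with $\mathbb P(\bigcap_j\mathcal G_j)\ge1-N^{-3}D^{-4}$ such that the tracker of Section 4.2 satisfies*
$$\sum_{j<N}\mathbb E\big[1_{\mathcal G_j}\|A_j-\hat A_j\|_F^2\big]\le C\,(L^7V^2+L^3\zeta^2).$$

This already applies to neural ODEs. Let $A_j$ be the symmetric part of the Jacobian at time $j/N$. A product with $A_j$ costs one forward-mode and one reverse-mode derivative. Condition (9) holds if $V$ bounds both the nuclear norm of the Jacobian and its $\frac12$-Hölder constant in that norm.

**Corollary 5.5.** *In Theorem 5.4, suppose that $z_j=0$ and $c_j=0$. Put $\theta=\frac1N\sum_j\mathrm{Tr}A_j$ and*
$$\hat\theta=\frac1N\sum_j\big(\mathrm{Tr}\hat A_j+g_j^\top(y_j-\hat A_jg_j)\big).$$
*Then $\mathbb E\big[1_{\bigcap_j\mathcal G_j}(\hat\theta-\theta)^2\big]\le CL^7V^2/N^2$.*

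The inverse-square rate of Hutch++ thus holds in the total number of products, with one product per step. The matrices need not be positive semidefinite.

### 5.3 Error Propagation in the Likelihood

For diffusion models, the regularity in (9) is automatic.

**Proposition 5.6.** *For all deterministic $\lambda_0\le\alpha_1\le\beta_1\le\alpha_2\le\beta_2\le\cdots\le\lambda_N$,*
$$\sum_i\alpha_i^2\,\mathbb E\|\Sigma(\beta_i)-\Sigma(\alpha_i)\|_*^2\le CLTk^2,\qquad \sum_i\mathbb E\|A(\beta_i)-A(\alpha_i)\|_*^2\le CLTk^2 .$$
*In addition, $\int_{\lambda_0}^{\lambda_N}\lambda^2\,\mathbb E\,\mathrm{Tr}(\Sigma(\lambda)^3)\,d\lambda\le CTk^2$.*

Combining this with the tracking theorem gives our main result.

**Theorem 5.7.** *Let $\mathbb E|X|^2<\infty$ and $1\le T\le N$. There is an absolute constant $C$ such that, with*
$$\mathcal B=C\Big(\frac{L^8T^3k^2}{N^2}+L^3\varepsilon_{\rm sc}^2\Big),\qquad \mathcal B_0=\frac{e^{-T}\,\mathbb E|X|^2}{2\sigma^2},$$
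*the following statements hold.*

*(a) The expected KL divergence of $P$ from $\hat P$, conditionally on $Y_0$, is at most $\mathcal B$. Moreover, $\mathrm{KL}(P\|\hat P)\le\mathcal B+\mathcal B_0$.*

*(b) For $x\sim p$ and $0<\varepsilon\le1$, the estimator (5), which uses $N$ denoiser evaluations, satisfies*
$$0\le\mathbb E[\log p(x)-\widehat{\mathcal L}]\le\mathcal B+\mathcal B_0,\qquad \mathbb P\big(|\widehat{\mathcal L}-\log p(x)|\ge\varepsilon\big)\le\frac{3(\mathcal B+\mathcal B_0)}{\varepsilon^2}.$$

In particular, take $T=1+\log(1+100\,\mathbb E|X|^2/(\sigma\varepsilon)^2)$. If $\varepsilon_{\rm sc}\le c\,\varepsilon L^{-3/2}$, then $N=\widetilde O(k/\varepsilon)$ evaluations give error less than $\varepsilon$ with probability at least $0.9$.

For a Schrödinger bridge, use (2) with $\sigma^{-2}=e^{T/2}$ and set $t_j=\lambda_j/(1+\lambda_j)$. This grid satisfies $t_{N-j}=1-t_j$. Take $\xi=X_0$, $X=X_1$ and $Y_j=X_{t_j}/(1-t_j)-X_0$. The transitions in (4) then define a density $\overrightarrow q$ for the grid path given $X_{t_0}$. Reversing time defines a density $\overleftarrow q$ for the grid path given $X_{t_N}$.

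**Corollary 5.8.** *Consider a bridge as in Section 3.3 whose endpoints have finite second moments. Compute $\mathcal B$ from the larger values of $k$ and $\varepsilon_{\rm sc}$ over the two time directions. The densities $\overrightarrow q$ and $\overleftarrow q$ need only the grid path and $2N$ drift evaluations. For a path drawn from the bridge and $0<\varepsilon\le1$,*
$$\mathbb P\Big(\Big|\log\frac{p_{t_N}(X_{t_N})}{p_{t_0}(X_{t_0})}-\log\frac{\overrightarrow q}{\overleftarrow q}\Big|\ge2\varepsilon\Big)\le\frac{6\mathcal B}{\varepsilon^2}.$$

### 5.4 Optimality

In the next theorem, a query returns either the exact denoiser or one product with its Jacobian. The algorithm may choose any point and any noise level, and it may do so adaptively.

**Theorem 5.9.** *Let $1\le\kappa\le N\le D/21$. Consider a randomized algorithm that receives $x\sim p$, makes at most $N$ queries and outputs $\widehat{\mathcal L}$. There is a centered Gaussian data law with $k\le\kappa$ and $\mathbb E|X|^2\le\kappa\sigma^2$ for which*
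$$\mathbb P\Big(|\widehat{\mathcal L}-\log p(x)|\ge\frac{\kappa}{88N}\Big)\ge\frac13 .$$

Let $\varepsilon\le1/200$ and $D\ge\kappa/\varepsilon$. Over all data laws with $k\le\kappa$ and $\mathbb E|X|^2\le\kappa\sigma^2$, Theorems 5.7 and 5.9 show that the query complexity of accuracy $\varepsilon$ is $\widetilde\Theta(\kappa/\varepsilon)$. A larger bound on the second moment changes only $T$.

The second lower bound also applies when $N$ is much larger than $D$. It shows that knowing the full Jacobian would not improve the worst-case rate of a Gaussian chain, apart from logarithmic factors.

**Theorem 5.10.** *Let $n$ be an integer with $C\le n\le D$, and let $T\ge7$ and $N\ge CnT$. There is a data law with $k\le128n$ such that every path law $P'$ with Gaussian transitions on the grid (2) satisfies*
$$\mathrm{KL}(P\|P')\ge c\,n^2T^2/N^2 .$$
*The transition means and covariances may depend arbitrarily on the data law and on the past.*

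## 6 Conclusions

One noising path contains enough information to estimate the log-likelihood of a typical point at the Hutch++ rate. This holds for arbitrary data with a finite second moment and needs only $L^2$-accurate scores. The reason is that the denoiser's Jacobian has small quadratic variation in nuclear norm, so an old sketch can be repaired by low-rank corrections. In high dimension, Jacobian-vector products, adaptive queries and additional paths can improve the worst-case error by at most logarithmic factors.

## References

- M. S. Akhtar, A. El Gadarri, V. F. Farias, A. D. Jozefiak (2026). The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723.
- K. Ball, E. Carlen, E. Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.
- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
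- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth (2020). The gradient complexity of linear regression. *COLT*.
- F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- T. Chen, G.-H. Liu, E. Theodorou (2022). Likelihood training of Schrödinger bridge using forward-backward SDEs theory. *ICLR*.
- S. Chewi, A. Kalavasis, A. Mehrotra, O. Montasser (2025). DDPM score matching and distribution learning. arXiv:2504.05161.
- K. Clarkson, D. Woodruff (2009). Numerical linear algebra in the streaming model. *STOC*.
- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- P. Dharangutte, C. Musco (2021). Dynamic trace estimation. *NeurIPS*.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA* 23.
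- P. Gokhale, M. Khodak, S. Silwal (2026). Dynamic estimation of slowly varying sequences. arXiv:2606.23655.
- W. Grathwohl, R. Chen, J. Bettencourt, I. Sutskever, D. Duvenaud (2019). FFJORD: Free-form continuous dynamics for scalable reversible generative models. *ICLR*.
- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Review* 53.
- J. Ho, A. Jain, P. Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- M. Hutchinson (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Statist. Simul. Comput.* 18.
- G. Jagwani, S. Thorp, S. Deger, H. Peiris (2026). StAD: Stein amortized divergence for fast likelihoods with diffusion and flow. arXiv:2605.16486.
- R. Karczewski, M. Heinonen, V. Garg (2025). Diffusion models as cartoonists: The curious case of high density regions. *ICLR*.
- C. Léonard (2014). A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34.
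- G. Li, Y. Yan (2024a). Adapting to unknown low-dimensional structures in score-based diffusion models. *NeurIPS*.
- G. Li, Y. Yan (2024b). A score-based density formula, with applications in diffusion generative models. arXiv:2408.16765.
- X. Liu, H. Du, W. Deng, R. Zhang (2025). Optimal stochastic trace estimation in generative modeling. *AISTATS*.
- R. Meyer, C. Musco, C. Musco, D. Woodruff (2021). Hutch++: Optimal stochastic trace estimation. *SOSA*.
- S. Rissanen, M. Heinonen, A. Solin (2025). Free Hunch: Denoiser covariance estimation for diffusion models without extra costs. *ICLR*.
- M. Skreta, L. Atanackovic, A. J. Bose, A. Tong, K. Neklyudov (2025). The superposition of diffusion models using the Itô density estimator. *ICLR*.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
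- X. Sun, D. Woodruff, G. Yang, J. Zhang (2019). Querying a matrix through matrix-vector products. *ICALP*.
- J. Tropp, A. Yurtsever, M. Udell, V. Cevher (2017). Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.* 38.
- S. Verdú (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory* 56.
- D. Woodruff, F. Zhang, Q. Zhang (2022). Optimal query complexities for dynamic trace estimation. *NeurIPS*.
- Y. Wu, S. Verdú (2011). MMSE dimension. *IEEE Trans. Inf. Theory* 57.
- Z. Xun, E. Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

---

# Supplementary Materials

## A Proofs for Theoretical Analysis

### A.1 Proof of Lemma 5.1

For any $\mathcal F_\lambda$-measurable $\hat X$, conditional Jensen gives $\|X-m(\lambda)\|_{L^4}\le2\|X-\hat X\|_{L^4}$. Write $x=Y(\lambda)/\lambda=X+\lambda^{-1/2}g$. The choice $\hat X=x$ gives $k\le4\sqrt{D(D+2)}\le7D$. The same argument in every $L^q$ shows that $X-m(\lambda)$ and $\Sigma(\lambda)$ have moments of all orders, uniformly over $\lambda\ge\lambda_0$. We use this below for integrability.

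For the covering bound, let $X'$ be the center nearest to $X$, and let $\hat X$ be the center nearest to $x$. Expanding $|x-\hat X|^2\le|x-X'|^2$ gives $|\hat X-X'|^2\le2\langle x-X',\hat X-X'\rangle$. Hence
$$|\hat X-X|\le3\rho+2\lambda^{-1/2}\max_{u\ne X'}\frac{|\langle g,u-X'\rangle|}{|u-X'|},$$
where $u$ ranges over the centers. Given $X$, this is a maximum of at most $n$ absolute values of standard normal variables. Its $L^4$ norm is at most $C\sqrt{1+\log n}$. ∎

### A.2 Proof of Lemma 5.3

Write $Z_i=Z_i'+Z_i''$ with $\mathrm{rank}\,Z_i'\le s$ and $\|Z_i''\|_F=\tau_s(Z_i)$. Let $U$ contain $\min(r,D)$ orthonormal eigenvectors of $E$ whose eigenvalues are largest in absolute value. Then $E''=E(I-UU^\top)$ has $\|E''\|_F=\tau_r(E)$. Define
$$\Omega_1=G_1(U^\top G_1)^\dagger U^\top,\qquad \Omega_2=G_2(Q^\top G_2)^\dagger Q^\top .$$
Almost surely $U^\top G_1$ and $Q^\top G_2$ have full row rank. Therefore $U^\top(I-\Omega_1)=0$ and $Q^\top(I-\Omega_2)=0$.

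Let $\mathcal G'$ be the event $\|(U^\top G_1)^\dagger\|_{\rm op}\le2/\sqrt a$. Let $\mathcal G$ be the event that also $\|(Q^\top G_2)^\dagger\|_{\rm op}\le2/\sqrt b$. Since $L\ge32$, we have $a\ge16r$ and $b\ge16a$, so Lemma 5.2(ii) gives the stated probability. Moreover, both $r/(a-r-1)$ and $a/(b-a-1)$ are at most $2/L$.

*The range.* Let $\Pi$ be the orthogonal projector onto $\mathrm{range}(S_1)+\mathrm{range}(Z_1')$. Then $\Pi-QQ^\top$ has rank at most $s$. Put $F=E(I-\Pi)$.

We have $E(I-\Omega_1)=E''(I-\Omega_1)$ and $(I-\Pi)EG_1=-(I-\Pi)Z_1''$. Since $E$ is symmetric, it follows that
$$F^\top=(I-\Pi)E=(I-\Pi)\big(E''(I-\Omega_1)-Z_1''(U^\top G_1)^\dagger U^\top\big).$$
Lemma 5.2(i) and the definition of $\mathcal G'$ give
$$\mathbb E_2\big[1_{\mathcal G'}\|F\|_F\big]\le\sqrt{1+2/L}\;\tau_r(E)+\frac2{\sqrt a}\,\mathbb E_2[\tau_s(Z_1)]. \tag{10}$$

*The regression.* Write $E=F+E(\Pi-QQ^\top)+EQQ^\top$. Then
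$$\begin{aligned}E-S_2(Q^\top G_2)^\dagger Q^\top={}&\Big[F(I-\Omega_2)-Z_2''(Q^\top G_2)^\dagger Q^\top\Big]\\&+\Big[E(\Pi-QQ^\top)(I-\Omega_2)-Z_2'(Q^\top G_2)^\dagger Q^\top\Big].\end{aligned}$$
The second bracket has rank at most $2s$. Symmetrization at most doubles the rank and does not increase the Frobenius norm. Thus, on $\mathcal G$,
$$\tau_{4s}(E-\hat E)\le\|F(I-\Omega_2)\|_F+\frac2{\sqrt b}\,\tau_s(Z_2).$$

The objects $F$, $Q$ and $\mathcal G'$ are determined by $(G_1,Z_1)$, and $FQ=0$. Applying Lemma 5.2(i) conditionally on $(G_1,Z_1)$ gives
$$\mathbb E_2\big[1_{\mathcal G'}\|F(I-\Omega_2)\|_F\big]\le\sqrt{1+2/L}\;\mathbb E_2\big[1_{\mathcal G'}\|F\|_F\big].$$
The lemma follows from (10), because $2\sqrt{1+2/L}+2\sqrt{a/b}\le3$. ∎

### A.3 Proof of Theorem 5.4

At level $\ell$, put $a_\ell=w_\ell/L$ and $r_\ell=w_\ell/L^2=2^{\ell+7}$. Put $s_0=0$, and $s_\ell=r_\ell/16$ for $\ell\ge1$. Then $4s_{\ell+1}=r_\ell/2$ for all $\ell\ge0$. At most $L$ levels contain a block, and $\log_2w_\ell\le L$ at each of them.

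For a block $J$, let $Z_J$ be the matrix with columns $(A_j-A_{\underline J})g_j+z_j$ for $j\in J$. The sketches computed for $J$ satisfy
$$S_i=E_JG_i+Z_JH_i,\qquad E_J=A_{\underline J}-M_{J'} .$$
The parent ends before $\underline J$, so $E_J$ is $\mathcal H_{\underline J}$-measurable. The pair $(G_1,Z_JH_1)$ is $\mathcal H_{\underline J+a_\ell+1}$-measurable, and $G_2$ is independent of that $\sigma$-field. Lemma 5.3 therefore applies conditionally on $\mathcal H_{\underline J}$. Note also that $\tau_s(Z_JH_i)\le\tau_s(Z_J)$.

Let $\chi_J$ be the indicator that the event in Lemma 5.3 holds for $J$ and for all its ancestors. There are at most $2N/w_0\le N/2$ blocks, and $a_\ell\ge128L$. Hence all $\chi_J$ equal one with probability at least $1-Ne^{-4L}\ge1-N^{-3}D^{-4}$.

**Step 1: the corruption has nearly low rank.** We claim that, at each level,
$$\Big(\sum_{J\text{ of level }\ell}\mathbb E\,\tau_{s_\ell}(Z_J)^2\Big)^{1/2}\le CL^2V+\zeta. \tag{11}$$
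Let $Z_J^A$ have columns $(A_j-A_{\underline J})g_j$. By (8) and Minkowski's inequality, the vectors $z_j$ contribute at most $\zeta$. It remains to treat $Z_J^A$.

At level $0$, apply (9) once for each value of the offset $j-\underline J$. This gives
$$\sum_J\mathbb E\|Z_J^A\|_F^2=\sum_J\sum_{j\in J}\mathbb E\|A_j-A_{\underline J}\|_F^2\le w_0V^2=128L^2V^2.$$

At a level $\ell\ge1$, write $w=w_\ell$ and $j_q=2^q\lfloor j/2^q\rfloor$. Since $w$ is a power of two,
$$A_j-A_{\underline J}=\sum_{q=0}^{\log_2w-1}(A_{j_q}-A_{j_{q+1}}).$$
Fix $q$. On each aligned interval $\mathcal I$ of length $2^q$, the summand is a single matrix $D_{\mathcal I}$. This matrix is either zero or the increment of $A$ over the preceding interval of the same length. Thus $\sum_{\mathcal I}\mathbb E\|D_{\mathcal I}\|_*^2\le V^2$ by (9), where the sum runs over the intervals in all blocks of the level.

Let $G_{\mathcal I}\in\mathbb R^{D\times w}$ have columns $g_j1_{j\in\mathcal I}$ for $j\in J$. It is independent of $D_{\mathcal I}$. If $D_{\mathcal I}=\sum_i\mu_iu_iu_i^\top$ is an eigendecomposition, then $\|D_{\mathcal I}G_{\mathcal I}\|_*\le\sum_i|\mu_i|\,|G_{\mathcal I}^\top u_i|$. Conditional Minkowski gives
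$$\mathbb E_2\|D_{\mathcal I}G_{\mathcal I}\|_*\le2^{q/2}\,\mathbb E_2\|D_{\mathcal I}\|_* .$$
A block contains $w/2^q$ such intervals. By Cauchy–Schwarz,
$$\sum_J\mathbb E\Big\|\sum_{\mathcal I\subseteq J}D_{\mathcal I}G_{\mathcal I}\Big\|_*^2\le w\sum_{\mathcal I}\mathbb E\|D_{\mathcal I}\|_*^2\le wV^2 .$$
Summing over $q$ with Minkowski's inequality yields $(\sum_J\mathbb E\|Z_J^A\|_*^2)^{1/2}\le L\sqrt w\,V$. Since $w/s_\ell=16L^2$, the second bound in (8) proves (11).

**Step 2: recursion over levels.** For a block $J$ of level $\ell$, define
$$\mathrm{err}_J=\mathbb E_2\big[\chi_J\,\tau_{4s_\ell}(A_{\underline J}-M_J)\big],\qquad d_J=\mathbb E_2\|A_{\underline J}-A_{\underline{J'}}\|_* .$$
If $J$ has no parent, use the conventions $A_{\underline{J'}}=0$, $\mathrm{err}_{J'}=0$ and $\chi_{J'}=1$. By (8),
$$\tau_{r_\ell}(E_J)\le\tau_{4s_{\ell+1}}(A_{\underline{J'}}-M_{J'})+\sqrt{2/r_\ell}\;\|A_{\underline J}-A_{\underline{J'}}\|_* .$$
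Multiply the conditional bound of Lemma 5.3 by the $\mathcal H_{\underline J}$-measurable variable $\chi_{J'}$ and take $L^2$ norms. We obtain
$$\mathrm{err}_J\le\Big(1+\frac2L\Big)\Big(\mathrm{err}_{J'}+\sqrt{2/r_\ell}\;d_J\Big)+\frac3{\sqrt{a_\ell}}\,\mathbb E_2[\tau_{s_\ell}(Z_J)].$$

Each level has at most two blocks without a parent. For the others, $\underline J-\underline{J'}\le3w_\ell$. Grouping them by block index modulo $3$ and using (9) gives $\sum_Jd_J^2\le5V^2$ at each level.

Put $\mathcal E_\ell=(w_\ell\sum_J\mathrm{err}_J^2)^{1/2}$, where the sum is over level $\ell$. Each parent has at most two children, and $w_{\ell+1}=2w_\ell$. Minkowski's inequality and (11) therefore give
$$\mathcal E_\ell\le\Big(1+\frac2L\Big)\mathcal E_{\ell+1}+CLV+3\sqrt L\,(CL^2V+\zeta).$$
Above the highest level, $\mathcal E_\ell=0$. Since $(1+2/L)^L\le e^2$, iteration yields $\mathcal E_0\le C(L^{7/2}V+L^{3/2}\zeta)$.

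**Step 3: individual steps.** For $j<w_0$, let $\mathcal G_j$ be the whole space. These indices contribute at most $w_0V^2$.

For $j\ge w_0$, let $J$ be the level-$0$ block that defines $\hat A_j$, and set $\mathcal G_j=\{\chi_J=1\}\in\mathcal H_j$. Each block serves at most $w_0$ indices, and $j-\underline J<2w_0$. Grouping by $j$ modulo $2w_0$ gives $\sum_j\mathbb E\|A_j-A_{\underline J}\|_F^2\le2w_0V^2$. Because $s_0=0$, the quantity $\mathrm{err}_J$ measures the full Frobenius error at level $0$. Hence
$$\sum_j\mathbb E\big[1_{\mathcal G_j}\|A_j-\hat A_j\|_F^2\big]\le2\mathcal E_0^2+5w_0V^2\le C(L^7V^2+L^3\zeta^2).\qquad∎$$

### A.4 Proof of Corollary 5.5

Put $E_j=A_j-\hat A_j$, which is $\mathcal H_j$-measurable. On the event $\bigcap_j\mathcal G_j$,
$$N(\hat\theta-\theta)=\sum_j1_{\mathcal G_j}\big(g_j^\top E_jg_j-\mathrm{Tr}E_j\big).$$
The summands are martingale differences with variances $2\,\mathbb E[1_{\mathcal G_j}\|E_j\|_F^2]$. Theorem 5.4 bounds the sum of these variances. ∎

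### A.5 Proof of Proposition 5.6

Divide $[\lambda_0,\lambda_N]$ into $\lceil T\rceil\le2T$ epochs $[\gamma,\gamma']$ with $\gamma'\le e\gamma$. Fix an epoch and put $U=X-m(\gamma)$, so that $\mathbb E|U|^4\le k^2/\gamma^2$. On this epoch,
$$\Sigma(\lambda)=M(\lambda)-u(\lambda)u(\lambda)^\top,\qquad M(\lambda)=\mathbb E[UU^\top|\mathcal F_\lambda],\qquad u(\lambda)=\mathbb E[U|\mathcal F_\lambda].$$
Both $M$ and $u$ are martingales. We bound the two terms over an arbitrary deterministic partition of the epoch.

*The matrix martingale.* Take $p=1+1/L$. Then $\|\cdot\|_p\le\|\cdot\|_*\le2\|\cdot\|_p$, because $D^{1/(L+1)}\le2$. By Lemma 5.2(iii), the continuous function
$$t\mapsto\|M+tM'\|_p^2-(p-1)t^2\|M'\|_p^2$$
is midpoint convex, and hence convex. It lies above its tangent at $0$, whose slope is linear in $M'$. For a martingale increment $M'$, it follows that
$$\mathbb E\|M+M'\|_p^2\ge\mathbb E\|M\|_p^2+L^{-1}\mathbb E\|M'\|_p^2 .$$
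Telescoping shows that the expected sum of squared nuclear increments of $M$ is at most $4L\,\mathbb E\|M(\gamma')\|_*^2\le4L\,\mathbb E|U|^4$.

*The rank-one term.* For vectors $u$ and $\delta$, we have $(u+\delta)(u+\delta)^\top-uu^\top=\mathrm{sym}(\delta(2u+\delta)^\top)$. Its squared nuclear norm is at most
$$|\delta|^2|2u+\delta|^2\le(2\langle u,\delta\rangle+|\delta|^2)^2+4|u|^2|\delta|^2\le2\big(|u+\delta|^4-|u|^4-4|u|^2\langle u,\delta\rangle\big).$$
When $\delta$ is a martingale increment, the last inner-product term has mean zero. Telescoping bounds the expected sum by $2\,\mathbb E|U|^4$.

*Combining the epochs.* The intervals $[\alpha_i,\beta_i]$ inside one epoch have $\alpha_i\le e\gamma$. Together they contribute at most $CLk^2$ to the first sum in the proposition. At most $2T$ intervals contain an epoch boundary in their interior. Each of these contributes at most $4k^2$, since $\mathbb E\|\Sigma(\lambda)\|_*^2\le k^2/\lambda^2$ by Jensen's inequality. This proves the first bound. The second follows from
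$$A(\beta)-A(\alpha)=\alpha(\Sigma(\beta)-\Sigma(\alpha))+(1-\alpha/\beta)A(\beta),\qquad(1-\alpha/\beta)^2\le\log(\beta/\alpha).$$

*The cubic integral.* On one epoch, put $\Theta(\lambda)=\int_\gamma^\lambda\|\Sigma\|_F^2$ and $\mathcal J=\mathbb E\int_\gamma^{\gamma'}\mathrm{Tr}(\Sigma)\,d\Theta<\infty$. By (1),
$$\mathbb E[\Theta(\gamma')-\Theta(\lambda)\mid\mathcal F_\lambda]=\mathbb E[|m(\gamma')-m(\lambda)|^2\mid\mathcal F_\lambda]\le\mathrm{Tr}\,\Sigma(\lambda).$$
Hence $\mathbb E\,\Theta(\gamma')^2=2\,\mathbb E\int(\Theta(\gamma')-\Theta)\,d\Theta\le2\mathcal J$. Also $\mathrm{Tr}\,\Sigma(\lambda)\le\mathbb E[|U|^2|\mathcal F_\lambda]$, so
$$\mathcal J\le\mathbb E\big[|U|^2\Theta(\gamma')\big]\le(2\mathcal J\,\mathbb E|U|^4)^{1/2}.$$
Thus $\mathcal J\le2k^2/\gamma^2$. To finish, use $\mathrm{Tr}(\Sigma^3)\le\mathrm{Tr}(\Sigma)\|\Sigma\|_F^2$ and sum over the epochs. ∎

### A.6 Proof of Theorem 5.7

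Write $\int_j$ for an integral over $[\lambda_j,\lambda_{j+1}]$, and define
$$\Gamma_1=\sum_j\frac{\lambda_j^2}{\Delta_j}\int_j\mathbb E\|\Sigma-\Sigma_j\|_F^2\,d\lambda,\qquad \Gamma_2=\sum_j\lambda_j^2\int_j\mathbb E\,\mathrm{Tr}(\Sigma^3)\,d\lambda .$$
Apply Proposition 5.6 to the intervals $[\lambda_j,\lambda_j+t\Delta_j]$ and average over $t\in[0,1]$. This gives $\Gamma_1\le CLTk^2$. The same proposition gives $\Gamma_2\le CTk^2$.

**Step 1: the tracker applies.** Let $\mathcal H_j$ be generated by $\xi$, by $X$, and by $B$ up to time $\lambda_j$. Put $g_j=(B_{j+1}-B_j)/\sqrt{\Delta_j}$ and $e_j=\hat m_j-m_j$. The response $y_{N-1}$ does not affect $\hat A_0,\dots,\hat A_{N-1}$, so we may set $e_N=0$.

By (1), $dm=\Sigma\,dB+\Sigma(X-m)\,d\lambda$. Hence $y_j=A_jg_j+z_j$, where
$$z_j=\frac{\lambda_j}{\sqrt{\Delta_j}}\Big(\int_j(\Sigma-\Sigma_j)\,dB+\int_j\Sigma(X-m)\,d\lambda+e_{j+1}-e_j\Big).$$
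Use Itô's isometry for the first integral. For the second, use Cauchy–Schwarz and the identity $\mathbb E|\Sigma(X-m)|^2=\mathbb E\,\mathrm{Tr}(\Sigma^3)$. This gives
$$\sum_j\mathbb E|z_j|^2\le4\Gamma_1+4\Gamma_2+8\varepsilon_{\rm sc}^2/h^2 .$$
By Proposition 5.6 and $\mathbb E\|A_j\|_*^2\le k^2$, we may take $V^2=CLTk^2$ in (9). Theorem 5.4 yields
$$\Gamma_3:=\sum_j\mathbb E\big[1_{\mathcal G_j}\|A_j-\hat A_j\|_F^2\big]\le C\big(L^8Tk^2+L^3\varepsilon_{\rm sc}^2/h^2\big). \tag{12}$$

**Step 2: one transition.** Condition on $\mathcal F_{\lambda_j}$. The true increment $Y_{j+1}-Y_j$ has the law of $\Delta_jX+\mathcal N(0,\Delta_jI)$, with $X$ drawn from its current posterior. The increment in (4) has the same form, with the posterior replaced by $\mathcal N(\hat m_j,K_j/\Delta_j)$.

Update this Gaussian law by Bayes' rule using the observation $Y(\lambda)-Y_j$. Let $\tilde m(\lambda)$ and $\tilde\Sigma(\lambda)$ be the resulting mean and covariance, and put $\delta=m-\tilde m$. Applying the first identity in (1) to both laws shows that the log-ratio of the transition densities is
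$$\int_j\langle\delta,dW\rangle+\frac12\int_j|\delta|^2d\lambda .$$
The expected KL divergence of this transition is therefore $\mathrm{KL}_j=\frac12\int_j\mathbb E|\delta|^2d\lambda$. This is the mismatched estimation identity of Verdú (2010).

The second identity in (1) gives $d\tilde m=\tilde\Sigma(dY-\tilde m\,d\lambda)$, so
$$d\delta=(\Sigma-\tilde\Sigma)\,dW-\tilde\Sigma\,\delta\,d\lambda,\qquad\delta(\lambda_j)=-e_j .$$
Since $\tilde\Sigma\succeq0$, Itô's formula shows that $\mathbb E|\delta|^2$ grows at rate at most $\mathbb E\|\Sigma-\tilde\Sigma\|_F^2$. Consequently
$$\mathrm{KL}_j\le\frac{\Delta_j}2\Big(\mathbb E|e_j|^2+\int_j\mathbb E\|\Sigma-\tilde\Sigma\|_F^2\,d\lambda\Big). \tag{13}$$

**Step 3: the covariance error.** Fix $\lambda\in[\lambda_j,\lambda_{j+1}]$. Let $\bar u$ denote $u$ clipped to $[0,1/\Delta_j]$, and put $f(u)=\bar u/(1+(\lambda-\lambda_j)\bar u)$. Then $\tilde\Sigma(\lambda)=f(\hat A_j/\lambda_j)$.

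The function $f$ is $1$-Lipschitz and takes values in $[0,1/\Delta_j]$. For $u\ge0$ it satisfies $0\le u-f(u)\le\min(u,\Delta_ju^2)$. Hence $\|\Sigma-f(\Sigma)\|_F^2\le\Delta_j\mathrm{Tr}(\Sigma^3)$.

If symmetric matrices $M$ and $M'$ have eigenpairs $(\mu_i,u_i)$ and $(\mu'_l,u'_l)$, then
$$\|f(M)-f(M')\|_F^2=\sum_{i,l}(f(\mu_i)-f(\mu_l'))^2\langle u_i,u_l'\rangle^2\le\min\big\{\|M-M'\|_F^2,\ D/\Delta_j^2\big\}.$$
Take $M=\Sigma$ and $M'=\hat A_j/\lambda_j$. Use the first bound on $\mathcal G_j$ and the second on its complement. We get
$$\|\Sigma-\tilde\Sigma\|_F^2\le2\Delta_j\mathrm{Tr}(\Sigma^3)+4\|\Sigma-\Sigma_j\|_F^2+\frac4{\lambda_j^2}1_{\mathcal G_j}\|A_j-\hat A_j\|_F^2+\frac{2D}{\Delta_j^2}1_{\mathcal G_j^c}.$$
Insert this in (13) and sum over $j$:
$$\sum_j\mathrm{KL}_j\le\tfrac12\varepsilon_{\rm sc}^2+h^2(\Gamma_2+2\Gamma_1+2\Gamma_3)+N^{-2}.$$
By (12) and $h\le2T/N$, the right side is at most $\mathcal B$.

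Given $\xi$, the process $Y$ is Markov. The chain rule therefore identifies $\sum_j\mathrm{KL}_j$ with the conditional divergence in (a). By convexity of KL, the initial distribution adds at most $\lambda_0\mathbb E|X|^2/2=\mathcal B_0$. This proves (a).

**Step 4: the likelihood.** Let $R=\log p(x)-\widehat{\mathcal L}$. By (6), $\mathbb ER=\mathrm{KL}(P\|\hat P)$ and $\mathbb Ee^{-R}=1$. Every real $u$ satisfies $u+e^{-u}-1\ge\frac13\min(u^2,|u|)$. Therefore
$$\mathbb E\min(R^2,|R|)\le3\,\mathrm{KL}(P\|\hat P). \tag{14}$$
Part (b) follows from Markov's inequality. ∎

### A.7 Proof of Corollary 5.8

With $\lambda=t/(1-t)$, the bridge has the representation $X_t=(1-t)X_0+tX_1+(1-t)B(\lambda)$. Here $B$ is a Brownian motion independent of the endpoints. Thus $X_t/(1-t)-X_0=\lambda X_1+B(\lambda)$, which is the setting of Section 3.1.

By the Markov property, $m(\lambda)=\mathbb E[X_1|X_t]$, so the learned forward drift supplies $\hat m_j$. The point $X_0$ cancels from the increments of $Y$. Hence $\overrightarrow q$ depends only on the grid path. The same statements hold in reverse time.

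Let $\overrightarrow p$ and $\overleftarrow p$ be the true conditional densities of the grid path given $X_{t_0}$ and given $X_{t_N}$. By the Markov property, they are unchanged if we also condition on $X_0$ and on $X_1$, respectively. Theorem 5.7(a) and the argument for (14) apply to each of $\log(\overrightarrow p/\overrightarrow q)$ and $\log(\overleftarrow p/\overleftarrow q)$. Each has absolute value at least $\varepsilon$ with probability at most $3\mathcal B/\varepsilon^2$. The identity $p_{t_0}(X_{t_0})\overrightarrow p=p_{t_N}(X_{t_N})\overleftarrow p$ and a union bound finish the proof. ∎

### A.8 Proof of Theorem 5.9

We hide the rank of a random projector. The use of rotation invariance follows the matrix-vector lower bounds of Sun et al. (2019) and Braverman et al. (2020).

By scaling, assume $\sigma=1$. Put $r=10N$ and $\alpha=\kappa/(21N)$. Choose $\theta\in\{0,1\}$ uniformly. Let $\Pi$ be a uniformly random orthogonal projector of rank $r+\theta$ in $\mathbb R^{2r+1}\subseteq\mathbb R^D$. The data law is $\mathcal N(0,\alpha\Pi)$.

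All its posteriors are Gaussian with covariance at most $\alpha\Pi$. Hence $k\le\max\{1,\alpha(r+2)\}\le\kappa$ and $\mathbb E|X|^2\le\kappa$. At every noise level the denoiser is a known multiple of $\Pi$, so each query reveals one product with $\Pi$. The coordinates outside $\mathbb R^{2r+1}$ carry no information.

Give the algorithm $\Pi x$ for free. We have
$$\log p(x)=\log\phi_1(x)+\frac{\alpha|\Pi x|^2}{2(1+\alpha)}-\frac{r+\theta}2\log(1+\alpha).$$
An estimate with error below $\frac14\log(1+\alpha)$ therefore determines $\theta$. Also $\frac14\log(1+\alpha)\ge\frac{\alpha}{4(1+\alpha)}\ge\frac{\kappa}{88N}$.

We next show that the transcript can be simulated, without knowing $\theta$, from independent variables
$$\eta_i\sim\chi^2_{r+\theta-i},\qquad\eta_i'\sim\chi^2_{r+1-\theta-i},\qquad i=0,\dots,N .$$
Work in $\mathbb R^{2r+1}$. The vectors $\Pi x$ and $(I-\Pi)x$ have squared lengths $(1+\alpha)\eta_0$ and $\eta_0'$. Their directions form a uniform orthonormal pair that is independent of the lengths.

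Before query $i\ge1$, we maintain the following invariant. The transcript determines $\Pi$ on an invariant subspace $\mathcal K$ of dimension $2i$. Conditionally on the transcript, the restriction of $\Pi$ to $\mathcal K^\perp$ is a uniform projector of rank $r+\theta-i$. For $i=1$ this holds with $\mathcal K=\mathrm{span}(\Pi x,(I-\Pi)x)$, by invariance under the rotations that fix $\mathcal K$.

We may assume that query $i$ is a unit vector $v\in\mathcal K^\perp$, since the product with any component in $\mathcal K$ is already known. Then
$$\Pi v=\beta v+\sqrt{\beta(1-\beta)}\,u .$$
Here $\beta$ has the law of $\eta_i/(\eta_i+\eta_i')$, and $u$ is an independent uniform unit vector orthogonal to $\mathcal K$ and $v$. The plane spanned by $v$ and $u$ is invariant, and $\Pi$ has rank one on it. The conditional law of $\Pi$ is unchanged by rotations that fix $\mathcal K$, $v$ and $u$. Adding this plane to $\mathcal K$ therefore preserves the invariant.

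Let $\psi$ be the digamma function and put $\nu=r-i\ge9N$. The KL divergence between the two laws of $(\eta_i,\eta_i')$ is
$$\mathrm{KL}(\chi^2_\nu\|\chi^2_{\nu+1})+\mathrm{KL}(\chi^2_{\nu+1}\|\chi^2_\nu)=\tfrac12\big(\psi(\tfrac{\nu+1}2)-\psi(\tfrac\nu2)\big)\le\tfrac12\big(\psi(\tfrac\nu2+1)-\psi(\tfrac\nu2)\big)=\frac1\nu .$$
The total over $i$ is at most $(N+1)/(9N)\le2/9$. By Pinsker's inequality, the two transcript laws are within total variation distance $1/3$. Every test for $\theta$ thus errs with probability at least $1/3$. The stated failure probability holds on average over $\Pi$, and hence for some $\Pi$. ∎

### A.9 Proof of Theorem 5.10

We use a code whose posterior collapses over a narrow range of noise levels. A narrow informative range also drives the sampling lower bound of Xun and Price (2026).

By scaling, assume $\lambda_N=32$. Then $\lambda_0\le32e^{-7}<1/16$. By the Gilbert–Varshamov bound, there is a code in $\{\pm1\}^n$ with at least $e^{n/8}$ words and pairwise Hamming distance at least $n/4$. Let $X$ be uniform on this code, embedded in $\mathbb R^D$. Since $|X-m|^2\le4n$, we have $k\le128n$. The hypothesis $N\ge CnT$ makes $nh$ smaller than any prescribed absolute constant. Let $\pi(\lambda)$ be the largest posterior probability of a codeword.

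**A skewed posterior gives a non-Gaussian transition.** Suppose that $\lambda_j\ge1/16$ and $\pi(\lambda_j)\in[0.97,0.99]$. Condition on $\mathcal F_{\lambda_j}$, and let $u$ be the most likely word. The variable $U=1-\langle X,u\rangle/n$ is zero with probability $\pi(\lambda_j)$ and otherwise lies in $[\frac12,2]$. Its third central moment is at least
$$\mathbb EU^3-3\,\mathbb EU\,\mathbb EU^2\ge(\tfrac12-0.18)\,\mathbb EU^2\ge c .$$

The projection $\langle v_j,u\rangle/\sqrt n$ equals $S=\epsilon(1-U)+g$. Here $g$ is an independent standard normal variable, and $\epsilon^2=n\Delta_j\in[nh/16,1]$. Among Gaussian laws, the one with the same mean and variance as $S$ minimizes $\mathrm{KL}(\mathrm{Law}(S)\|\cdot)$. Let $S'$ have that law.

The third central moments of $S$ and $S'$ differ by at least $c\epsilon^3$, and their sixth central moments are at most $C$. For densities $f,f'$ and any function $\varphi$, Cauchy–Schwarz gives
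$$\Big(\int\varphi\,(f-f')\Big)^2\le2\int\varphi^2(f+f')\int(\sqrt f-\sqrt{f'})^2\le2\,\mathrm{KL}(f\|f')\int\varphi^2(f+f').$$
Take $\varphi(t)=(t-\mathbb ES)^3$ and use data processing. The true transition then has KL divergence at least $c\epsilon^6\ge c'(nh)^3$ from every Gaussian law.

**Many grid points have a skewed posterior.** The number $\mathbb E\pi(\lambda)$ is the success probability of the optimal decoder. The mutual information at time $\lambda$ is at most $\lambda n/2$, so Fano's inequality gives $\mathbb E\pi(1/16)\le0.3$ for large $n$. Distinct words are at squared distance at least $n$, so a union bound gives $\mathbb E\pi(16)\ge1-2^ne^{-2n}$.

By Markov's inequality, $\pi(1/16)<0.98<\pi(16)$ with probability at least $1/2$. Let $\lambda^*$ be the first time after $1/16$ at which the continuous process $\pi$ equals $0.98$. Then $\mathbb P(\lambda^*\le16)\ge1/2$.

Let $u$ be the most likely word at time $\lambda^*$. Its posterior probability $\pi_u$ satisfies $d\pi_u=\pi_u\langle u-m,dW\rangle$. The quadratic variation of $\pi_u$ therefore grows at rate at most $4n$. Put $\eta=10^{-5}/n$. By Kolmogorov's maximal inequality, $\pi_u$ stays in $[0.97,0.99]$ throughout $[\lambda^*,\lambda^*+\eta]$ with conditional probability at least $1-4n\eta\cdot10^4=0.6$.

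The grid spacing is at most $32h$. On the event $\lambda^*\le16$, this interval thus contains at least $\eta/(64h)$ grid points $\lambda_j$ with $j<N$. By the chain rule,
$$\mathrm{KL}(P\|P')\ge0.3\cdot\frac{\eta}{64h}\cdot c'(nh)^3\ge c\,n^2T^2/N^2 .\qquad∎$$

### A.10 Complexity Analysis

The estimator (5) and the sampler (4) each make $N$ denoiser calls and take no derivatives. They compute at most $2N/w_0$ bases $Q$. The range of every $M_J$ lies in the span of the responses observed so far.

An orthonormal basis of that span can be built incrementally with $O(DN^2)$ operations. The same cost covers the coordinates of all probes, responses and denoiser values in this basis. The remaining work consists of $O(N)$ products and factorizations of matrices of order at most $N$. Counting each at cubic cost in real arithmetic gives $O(DN^2+N^4)$ operations in total.

## B Limitations

Our results concern rates, and we report no experiments. The constants and logarithmic powers were chosen to keep the proofs short. In particular, $w_0\ge2^{17}$, so a practical implementation would need much shorter blocks than those analyzed here.

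The likelihood guarantee holds for a point drawn from the smoothed data distribution, and not for every point. The lower bound against all algorithms requires $D\ge21N$. We do not determine the optimal likelihood error when $N$ is much larger than $D$. Finally, we analyze likelihood values and do not treat the variance of their gradients during training.
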